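# Order-Optimal Approximate Shortcuts to Adiabaticity for a Quantum Piston without an Auxiliary Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a one-dimensional quantum piston can be expanded almost without friction, and much faster than adiabatically, by its wall alone. For any prescribed accuracy we give an explicit wall motion, independent of the state and never directed inward, which expands the box by a factor $\gamma$ in time $O(\gamma)$. The adiabatic time scale is $\gamma^2$. As $\gamma\to\infty$, this motion magnifies every fixed state of finite energy and divides its energy by $\gamma^2$, to within the prescribed accuracy. Up to a constant factor, the energy bound is uniform over all states. The wall velocity has finitely many jumps and is of order $\gamma$ during one brief step. Linear time is optimal in order, even among protocols with auxiliary potentials, provided the kinetic energy stays bounded independently of $\gamma$. As an application we consider the piston Otto refrigerator with no auxiliary potential, a monotone expansion stroke and instantaneous thermal contacts. Its best cooling rate has exact order $\theta_c^{3/2}$ as the cold temperature $\theta_c$ tends to zero.

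## 1. Introduction

Slow expansion is the basic way to cool a confined quantum gas. When a box is enlarged adiabatically by a factor $\gamma$, the level populations are preserved and the energy falls by $\gamma^2$. The final level spacing is also of order $\gamma^{-2}$, so the process takes a time of order $\gamma^2$. Shortcuts to adiabaticity aim at the same outcome in less time [1]. Their duration sets the cooling rate of reciprocating refrigerators near absolute zero [2,3].

The known shortcuts for a box with a moving wall, the quantum piston, act on the interior of the box. They use a harmonic potential [4,5] or a momentum-dependent term [6], and the review [1] presents an auxiliary potential as necessary. Stefanatos [7] minimized the duration of the harmonic protocol under a bound on its stiffness. He found a time of order $\ln\gamma$, deduced a cooling rate of order $\theta_c/\ln(1/\theta_c)$, and related the problem to the magnification of quantum states. In that protocol the potential first gives the gas a kinetic energy of order $\gamma^2$ and then takes it back. This leaves open how fast an ordinary piston can be, one whose wall only recedes and which never supplies energy to the gas.

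Moving boundaries are known to give local exact or global approximate controllability in several settings [8–11]. To our knowledge, these results provide neither a monotone wall nor a useful dependence of the time on $\gamma$. The closest earlier idea is due to Schmidt, Muga and Ruschhaupt [12]: a wall moving as $\sqrt t$ stops all classical particles released from a point. Chen, Muga, del Campo and Ruschhaupt [13] applied it to nonadiabatic cooling in a box. Such a wall does not preserve the state, and in finite time it misses the slowest particles.

In this paper we prove that, at any fixed accuracy and for large $\gamma$, the minimum time of a shortcut performed by a receding wall has exact order $\gamma$. In physical units this is $ma_0a_T/\hbar$, where $a_0,a_T$ are the initial and final lengths, compared with the adiabatic scale $ma_T^2/\hbar$. The construction uses two successive reflections, each of which inverts the wavefunction, so that together they restore it. A quantum revival removes the slow particles beforehand.

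Section 2 describes the model and states the problem. Section 3 proves the lower bound and constructs the shortcut. Section 4 derives a time–energy trade-off and the cooling rate, and Section 5 concludes.

## 2. Shortcuts to Adiabaticity for a Bare Piston

### 2.1 The Model

We use units with $\hbar=m=a_0=1$. A *wall motion* is a positive continuous function $a$ on $[0,T]$ that is smooth on each of finitely many closed subintervals covering $[0,T]$. It is *receding* if it is nondecreasing. For an expansion, $a(0)=1$ and $a(T)=\gamma$. The particle obeys

$$
i\psi_t=-\tfrac12\psi_{xx},\qquad 0<x<a(t),\qquad \psi(t,0)=\psi(t,a(t))=0. \tag{1}
$$

Wavefunctions are extended by zero outside their box, and $\|\cdot\|$ is the $L^2$ norm. The space $H_0^1=H^1_0(0,1)$ carries the norm $\|f'\|$, and $\|f\|\le\|f'\|/\pi$.

We pass to the unit interval in the standard way [14,15]. Set

$$
w(t,y)=\sqrt a\,\psi(t,ay)=e^{iFy^2/2}\varphi(\tau,y),\qquad F=a\dot a,\qquad d\tau=\frac{dt}{a^2}. \tag{2}
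$$

On each smooth piece of the motion, (1) becomes

$$
i\varphi_\tau=-\tfrac12\varphi''+\tfrac12a^3\ddot a\,y^2\varphi,\qquad \varphi(\tau,0)=\varphi(\tau,1)=0. \tag{3}
$$

At a jump of $\dot a$, the function $w$ is continuous. Multiplication by $y^2$ is bounded on $L^2$, $H^1_0$ and $H^2\cap H_0^1$. Hence these rules define a unitary evolution that preserves the last two spaces. We write $U\psi_0=w(T)$ for the rescaled final state. The energy is

$$
E(t)=\tfrac12\|\psi_x\|^2=\frac{\|w'\|^2}{2a^2}.
$$

We shall use three standard facts.

*Energy.* For data in $H^2\cap H^1_0$, differentiation and integration by parts give

$$
\dot E=-\tfrac12\,\dot a\,|\psi_x(t,a)|^2. \tag{4}
$$

By density, a receding wall never increases the energy of a state in $H_0^1$.

*Transport of probability.* For a real Lipschitz function $\chi(x)$, the continuity equation gives $\frac{d}{dt}\|\chi\psi\|^2=2\int\chi\chi'\operatorname{Im}(\bar\psi\psi_x)\,dx$. Therefore

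$$
\|\chi\psi(t_2)\|\le\|\chi\psi(t_1)\|+\int_{t_1}^{t_2}\|\chi'\psi_x\|\,dt. \tag{5}
$$

This remains true if a bounded real potential is added to (1), as long as $w$ is continuous in time with values in $H_0^1$.

*Revivals* [16]. If $\ddot a=0$, then (3) multiplies $\sin n\pi y$ by $e^{-i\pi^2n^2\tau/2}$. At $\tau=2/\pi$ this factor is $(-1)^n$, so the evolution of $\varphi$ is the mirror map

$$
(Pf)(y)=-f(1-y),\qquad P^2=I. \tag{6}
$$

### 2.2 Assisted and Constant-Speed Expansions

We measure friction by the ratio of the final energy to its adiabatic value,

$$
\mathcal F=\frac{\gamma^2E(T)}{E(0)}.
$$

For a pure state, $\mathcal F=\|(U\psi_0)'\|^2/\|\psi_0'\|^2$.

The potential $-\ddot a x^2/(2a)$ used in [4,7] cancels the last term of (3). It gives $\mathcal F=1$ when the wall starts and ends at rest.

A bare wall with constant speed $v\le1$ also removes that term, but leaves the factor $e^{i\gamma vy^2/2}$ in $w(T)$. Starting from the ground state we have $\|\varphi'\|\le\pi+1$. The uncertainty inequality $2\|y\varphi\|\|\varphi'\|\ge1$ then gives

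$$
\|w'(T)\|\ge\frac{\gamma v}{2(\pi+1)}-(\pi+1).
$$

For this wall, bounded friction therefore requires a time at least of order $\gamma^2$.

### 2.3 The Minimum-Time Problem

**Problem 1.** Given a normalized $\psi_0\in H_0^1$ and $\varepsilon>0$, find the infimum $T_{\min}(\gamma)$ of the durations of receding wall motions from $1$ to $\gamma$ for which

$$
\mathcal F\le1+\varepsilon,\qquad \min_{\vartheta\in\mathbb R}\|e^{i\vartheta}U\psi_0-\psi_0\|\le\varepsilon .
$$

The energy condition is demanding. A component with speed of order one and probability of order $\gamma^{-2}$ already changes $\mathcal F$ by an amount of order one. We determine the order of $T_{\min}$ as $\gamma\to\infty$.

## 3. A Shortcut of Optimal Order

### 3.1 The Speed Limit

The lower bound is elementary. It is close in spirit to the transient-energy bound of Chen and Muga for harmonic traps [17].

**Theorem 1 (Speed limit).** *Consider any wall motion from $1$ to $\gamma$, possibly with a bounded real auxiliary potential. Suppose that the normalized state $w$ is continuous in $H_0^1$ and that its kinetic energy $E(t)$ is at most $E_*$ on $[0,T]$. Then*

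$$
\gamma\|y\,w(T)\|\le1+T\sqrt{2E_*},\qquad E(T)\ge\frac{1}{8\,(1+T\sqrt{2E_*})^2}. \tag{7}
$$

*The second bound also holds for mixed states. For a receding wall without an auxiliary potential, one may take $E_*=E(0)$.*

**Proof.** The first bound is (5) with $\chi=x$, since $\|x\psi_0\|\le1$. The second follows from $1\le2\|x\psi\|\|\psi_x\|$. For a mixture of states $\psi_j$ with weights $p_j$, apply the same argument to the vector-valued function $(\sqrt{p_j}\,\psi_j)_j$. The last assertion follows from (4). ∎

### 3.2 The Wall Motion

A classical calculation motivates the construction. Let $b_1(t),b_2(t)$ be positive affine functions and let $a=\sqrt{b_1b_2}$. A particle on the line $x=c\,b_1(t)$ meets this wall when $c^2=b_2/b_1$. The wall velocity at that moment is $\frac12(c\dot b_1+\dot b_2/c)$, so the particle leaves on the line $x=b_2(t)/c$.

One reflection thus turns a self-similar cloud into another one and replaces the label $c$ by $1/c$. If $b_2$ is constant, the new cloud is at rest, which is the wall of [12]. Two reflections in succession restore the original labels, like the two mirrors of a telescope. Particles with small $c$ take too long to reach the wall, so we first use (6) to empty a neighbourhood of $x=0$.

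**Definition 1.** Let $N\ge11$ be odd, let $\delta=1/N$, and let $\gamma\ge50\delta^{-2}$. Put

$$
\lambda=1+2\delta,\qquad \ell_1=\ln\frac\lambda\delta,\qquad S_1=\ell_1+\delta,\qquad S_2=S_1+2\delta,\qquad q=\tfrac12e^{-2S_1},
$$

$$
a_1=\frac{\gamma e^{-S_1-S_2}}{2(1-q)},\qquad a_2=\gamma e^{-S_2},\qquad v=\frac{\pi\delta}{2}\Big(\frac1\lambda-\frac1{a_1}\Big),\qquad \kappa=\frac{(1-q)a_1v}{2}.
$$

The *two-reflection wall* has five stages, with $t$ measured from the beginning of each.

1. It rests at $a=1$ for a time $2/\pi$.
2. It moves at constant speed from $1$ to $\lambda$ in a time $1/\gamma$.
3. It moves at speed $v$ from $\lambda$ to $a_1$.
4. It follows the hyperbola $a^2=(a_1+vt)(a_1+qvt)$ until $a=a_2$.
5. It follows the parabola $a^2=a_2^2+2\kappa t$ until $a=\gamma$.

**Theorem 2 (Linear-time shortcut).** *The two-reflection wall is receding and has duration*

$$
T\le4\delta^{-3}\gamma. \tag{8}
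$$

*It has the following properties.*

*(a) There is a constant $C_\delta$, independent of $\gamma$, such that $\|(U\psi_0)'\|\le C_\delta\|\psi_0'\|$ for all $\psi_0\in H_0^1$.*

*(b) Fix $\delta$ and $\psi_0\in H_0^1$. As $\gamma\to\infty$, $e^{-2i\kappa}U\psi_0$ converges in $H_0^1$ to*

$$
(W_\delta\psi_0)(y)=\sqrt\mu\;e^{-i\pi\delta(1-e^{2\delta}y)^2/4}\,\psi_0(\mu y-2\delta),\qquad \mu=\lambda e^{2\delta}. \tag{9}
$$

*(c) For every fixed normalized $\psi_0\in H_0^1$,*

$$
\limsup_{\gamma\to\infty}\mathcal F\le e^{9\delta},\qquad \limsup_{\gamma\to\infty}\|e^{-2i\kappa}U\psi_0-\psi_0\|\le8\delta\|\psi_0'\|. \tag{10}
$$

*The first bound also holds for every fixed mixed state of finite energy.*

Taking $\delta$ small and using Theorem 1, we obtain the order in Problem 1. There are constants $c,C>0$, depending on $\psi_0$ and $\varepsilon$, such that

$$
c\gamma\le T_{\min}(\gamma)\le C\gamma\qquad\text{for all sufficiently large }\gamma .
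$$

### 3.3 One Reflection

On stages 4 and 5 we shall find $a^3\ddot a=-\kappa^2$. With $s=\kappa\tau$ and $p=-i\partial_y$, equation (3) then reads

$$
i\varphi_s=K\varphi,\qquad K=\frac{p^2-\kappa^2y^2}{2\kappa}.
$$

The operator $K$ is self-adjoint on $H^2\cap H_0^1$. Put $e_\pm=e^{\pm i\kappa y^2/2}$ and $D=-i(y\partial_y+\frac12)$. As differential expressions,

$$
K(e_\pm f)=e_\pm\Big(\frac{p^2}{2\kappa}\pm D\Big)f. \tag{11}
$$

Define

$$
\Lambda_Sf=e_+\,e^{-iSK}(e_+f),\qquad (I_Sf)(y)=-\frac{e^{-S/2}}{y}\,f\Big(\frac{e^{-S}}{y}\Big).
$$

Thus $\varphi(0)=e_+f$ evolves into $\varphi(S)=e_-\Lambda_Sf$. The map $I_S$ is the inversion suggested by the classical calculation.

We use a norm that penalizes probability near the origin:

$$
|f|_{\ell}=\|f'\|+\kappa\|yf\|_{L^2(0,e^{-\ell})}.
$$

Both $\Lambda_S$ and $|\cdot|_\ell$ depend on $\kappa$.

**Lemma 1.** *Fix $\ell,\delta>0$ and let $S=\ell+\delta$.*

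*(i) There is $C=C(\ell,\delta)$ such that $|\Lambda_Sf|_{S+\delta}\le C|f|_\ell$ for all $\kappa>0$ and $f\in H_0^1$.*

*(ii) Suppose that $f\in H_0^1$ vanishes on $(0,e^{-\ell})$ and that $f_\kappa\in H_0^1$ satisfies $|f_\kappa-f|_\ell\to0$ as $\kappa\to\infty$. Then*

$$
|e^{-i\kappa}\Lambda_Sf_\kappa-I_Sf|_{S+\delta}\to0 .
$$

**Proof.** *Step 1: an exact splitting into incident and reflected waves.* Assume first that $\varphi(0)=e_+f$ is a finite combination of eigenfunctions of $K$. Then $\varphi$ is smooth up to the boundary, and both $\varphi$ and $K\varphi$ vanish at $y=0,1$. Set

$$
\alpha=\frac{e_-(p+\kappa y)\varphi}{2\kappa},\qquad \beta=-\frac{e_+(p-\kappa y)\varphi}{2\kappa}.
$$

Since $(p\mp\kappa y)(p\pm\kappa y)=2\kappa(K\mp i/2)$, we have

$$
p\alpha=e_-(K-\tfrac i2)\varphi,\qquad p\beta=-e_+(K+\tfrac i2)\varphi .
$$

It follows that

$$
\|\alpha'\|=\|\beta'\|=B:=\big(\|K\varphi\|^2+\tfrac14\|\varphi\|^2\big)^{1/2}, \tag{12}
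$$

and $B$ does not depend on $s$. At the boundary,

$$
\alpha'=\beta'=0\ \text{ at }y=0,1,\qquad |\alpha(s,1)|=|\beta(s,1)|. \tag{13}
$$

The relation $[p\pm\kappa y,K]=\pm i(p\pm\kappa y)$ between differential expressions, together with (11), gives

$$
\alpha_s+y\alpha'-\tfrac12\alpha=\frac{i}{2\kappa}\alpha'',\qquad \beta_s-y\beta'+\tfrac12\beta=\frac{i}{2\kappa}\beta''.
$$

Hence

$$
\begin{aligned}
\partial_s|\alpha|^2+\partial_y\big(y|\alpha|^2+\kappa^{-1}\operatorname{Im}\bar\alpha\alpha'\big)&=2|\alpha|^2,\\
\partial_s|\beta|^2+\partial_y\big(-y|\beta|^2+\kappa^{-1}\operatorname{Im}\bar\beta\beta'\big)&=-2|\beta|^2 .
\end{aligned} \tag{14}
$$

Writing $g=\Lambda_Sf$, the initial and final values are

$$
\alpha(0)=yf+\frac{pf}{2\kappa},\quad \beta(0)=-\frac{e_+^2\,pf}{2\kappa},\quad \alpha(S)=\frac{e_-^2\,pg}{2\kappa},\quad \beta(S)=yg-\frac{pg}{2\kappa}. \tag{15}
$$

*Step 2: a weighted estimate.* Let $\rho$ be the continuous function equal to $0$ on $[0,\ell]$, equal to $1$ outside $[-\delta,\ell+\delta]$, and affine on the two remaining intervals. Put

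$$
\chi_1=\rho(s-\ln y),\qquad \chi_2=\rho(s+\ln y),\qquad M(s)^2=\|\chi_1\alpha\|^2+\|\chi_2\beta\|^2 .
$$

Then $(\partial_s+y\partial_y)\chi_1=0$ and $(\partial_s-y\partial_y)\chi_2=0$. For $0\le s\le S$, both weights equal $1$ on $y\le e^{-S-\delta}$. Therefore $|\partial_y\chi_j|\le L:=e^{S+\delta}/\delta$.

Multiply the equations (14) by $\chi_1^2$ and $\chi_2^2$, integrate, and add. By (13), the only boundary terms are $-\rho(s)^2|\alpha(s,1)|^2$ and $\rho(s)^2|\beta(s,1)|^2$, and these cancel. Using (12), we obtain

$$
\begin{aligned}
\frac{d}{ds}M^2&=2\|\chi_1\alpha\|^2-2\|\chi_2\beta\|^2+\frac2\kappa\int_0^1\big(\chi_1\chi_1'\operatorname{Im}\bar\alpha\alpha'+\chi_2\chi_2'\operatorname{Im}\bar\beta\beta'\big)\,dy\\
&\le3M^2+\frac{2L^2B^2}{\kappa^2}.
\end{aligned}
$$

Gronwall's inequality gives $\kappa M(S)\le C(\kappa M(0)+B)$.

At $s=0$ the weight $\chi_1$ vanishes on $[e^{-\ell},1]$, so (15) gives $\kappa M(0)\le|f|_\ell$. At $s=S$ we have $\chi_1=1$ on the whole interval and $\chi_2=1$ on $(0,e^{-S-\delta})$. So (15) also gives $|g|_{S+\delta}\le4\kappa M(S)$. Finally, (11) gives $B\le\|f''\|/(2\kappa)+2\|f'\|$. Altogether,

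$$
|\Lambda_Sf|_{S+\delta}\le C\big(|f|_\ell+\kappa^{-1}\|f''\|\big). \tag{16}
$$

For each fixed $\kappa$, density in the graph norm of $K$ extends (16) to all $f\in H^2\cap H_0^1$, with the same constant.

*Step 3: removing the second derivative.* Let $f\in H_0^1$. Write $f=f_1+f_2$, where $f_1$ contains the modes $\sin n\pi y$ with $n\pi\le\kappa$. Then

$$
\|f_1''\|\le\kappa\|f'\|,\qquad \kappa\|f_2\|\le\|f'\|,\qquad |f_1|_\ell\le2|f|_\ell .
$$

Thus (16) bounds $|\Lambda_Sf_1|_{S+\delta}$ by $C|f|_\ell$.

For $f_2$ we use the conservation of $\|\varphi\|$ and of $\|\varphi'\|^2-\kappa^2\|y\varphi\|^2$. These imply $\|\varphi'(S)\|\le\|\varphi'(0)\|+\kappa\|\varphi\|$. Each of the two multiplications by $e_+$ adds at most $\kappa\|f_2\|$ to the norm of the derivative. Hence

$$
|\Lambda_Sf_2|_{S+\delta}\le\|f_2'\|+4\kappa\|f_2\|\le5\|f'\|.
$$

This proves (i).

*Step 4: convergence.* On the functions in $H_0^1$ that vanish on $(0,e^{-\ell})$, the map $I_S$ is bounded into $H_0^1$, and its values vanish on $(0,e^{-S})$. By (i) and density, it suffices to prove (ii) for $f_\kappa=f\in C_c^\infty(e^{-\ell},1)$. Let $J\subset(0,\ell)$ be the compact image of $\operatorname{supp}f$ under $y\mapsto-\ln y$.

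We use the geometric-optics approximation

$$
\varphi_{\rm ap}=e_+\Big(u_0+\frac{u_1}{\kappa}\Big)+e^{i\kappa}e_-\Big(z_0+\frac{z_1}{\kappa}\Big).
$$

Here $u_0=e^{-s/2}f(e^{-s}y)$ and $z_0=I_sf$. They satisfy $(i\partial_s-D)u_0=0$ and $(i\partial_s+D)z_0=0$, with $u_0+z_0=0$ at $y=1$. Define $u_1,z_1$ by the transport equations

$$
(i\partial_s-D)u_1=\tfrac12p^2u_0,\qquad (i\partial_s+D)z_1=\tfrac12p^2z_0,
$$

with zero initial values and the inflow condition $z_1=-u_1$ at $y=1$.

Integration along characteristics shows that these four functions are smooth on $[0,S]\times[0,1]$ and independent of $\kappa$. The $u_j$ are supported where $s-\ln y\in J$, and the $z_j$ where $s+\ln y\in J$. In particular:

- $\varphi_{\rm ap}$ satisfies both Dirichlet conditions, and $\varphi_{\rm ap}(0)=e_+f$;
- $u_j(S)=0$, and $z_j(S)$ vanishes on $(0,e^{-S})$.

By (11), $(i\partial_s-K)\varphi_{\rm ap}=O(\kappa^{-2})$ in $L^2$. Duhamel's formula gives $\|r\|=O(\kappa^{-2})$ for $r=\varphi-\varphi_{\rm ap}$. Also $\|Kr\|=O(1)$, by (11) and the conservation of $\|K\varphi\|$. Therefore

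$$
\|r'\|^2=2\kappa\langle r,Kr\rangle+\kappa^2\|yr\|^2=O(\kappa^{-1}).
$$

Now

$$
e^{-i\kappa}\Lambda_Sf-I_Sf=\kappa^{-1}z_1(S)+e^{-i\kappa}e_+r(S).
$$

The norm $|\cdot|_{S+\delta}$ of the right side is at most $\kappa^{-1}\|z_1'(S)\|+\|r'(S)\|+2\kappa\|r(S)\|$, which tends to zero. ∎

### 3.4 Proof of Theorem 2

*Geometry and duration.* Since $\delta\le1/11$, we have $\lambda^3e^{4\delta}<2.4$. Also $e^{S_1+S_2}=\lambda^2e^{4\delta}\delta^{-2}$. The condition $\gamma\ge50\delta^{-2}$ therefore gives $a_1\ge10\lambda$, and so

$$
0.9\,\frac{\pi\delta}{2\lambda}\le v\le\frac{\pi\delta}{2\lambda},\qquad \kappa=\tfrac14\,v\gamma e^{-S_1-S_2}. \tag{17}
$$

We have $\lambda<a_1<a_2<\gamma$, and the wall is receding. Moreover $\kappa\le\gamma$, and $\kappa\to\infty$ as $\gamma\to\infty$.

On stage 4 put $b_1=a_1+vt$ and $b_2=a_1+qvt$. Direct differentiation gives

$$
F+\kappa=vb_2,\qquad F-\kappa=qvb_1,\qquad a^3\ddot a=-\kappa^2,\qquad s=\tfrac12\ln(b_1/b_2).
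$$

The ratio $b_1/b_2$ increases from $1$ towards $1/q$, so it reaches $1/(2q)=e^{2S_1}$. At that moment $F=3\kappa$, $b_2=2(1-q)a_1$ and $a=b_2e^{S_1}=a_2$. Thus stage 4 has $s$-length $S_1$. It starts with $F=a_1v-\kappa$ and ends with $F=3\kappa$.

On stage 5 we have $F=\kappa$, $a^3\ddot a=-\kappa^2$ and $s=\ln(a/a_2)$. Its $s$-length is $S_2$.

Stage 3 lasts at most $a_1/v\le a_1^2/(2\kappa)$. On stages 4 and 5, $d(a^2)/dt=2F\ge2\kappa$. By (17),

$$
T\le\frac2\pi+\frac1\gamma+\frac{\gamma^2}{2\kappa}\le\frac2\pi+\frac1\gamma+3.4\,\delta^{-3}\gamma,
$$

which proves (8).

*Stages 1 and 2.* Stage 1 produces $\psi_*=P\psi_0$. During stage 2, (4) gives $\|\psi_x(t)\|\le\|\psi_*'\|=\|\psi_0'\|$. We claim that

$$
\sup_{0\le t\le1/\gamma}\|\psi_x(t)-\psi_*'\|\to0\qquad(\gamma\to\infty). \tag{18}
$$

For $\zeta\in C_c^\infty(0,1)$, the time derivative of $\langle\zeta',\psi_x\rangle=-\langle\zeta'',\psi\rangle$ is bounded by $\frac12\|\zeta''''\|\|\psi_0\|$. Hence $\langle\zeta',\psi_x(t)-\psi_*'\rangle\to0$ uniformly on this stage. By density and the energy bound, the same holds for $\zeta=\psi_*$. Then (18) follows from

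$$
\|\psi_x(t)-\psi_*'\|^2\le2\|\psi_*'\|^2-2\operatorname{Re}\langle\psi_*',\psi_x(t)\rangle .
$$

Let $\psi_1$ be the state at the end of stage 2. Apply (5) with $\chi=0$ for $x\le1$, $\chi=1$ for $x\ge1+\delta$, and $\chi$ affine in between. This gives

$$
\|\psi_1\|_{L^2(1+\delta,\lambda)}\le\frac1{\delta\gamma}\sup_{0\le t\le1/\gamma}\|\psi_x(t)\|_{L^2(1,\lambda)}. \tag{19}
$$

The supremum is at most $\|\psi_0'\|$, and it tends to zero by (18).

*Stage 3.* Its $\tau$-length is $v^{-1}(1/\lambda-1/a_1)=2N/\pi$. Since $N$ is odd, $\varphi$ evolves by $P$. By (2), the stage ends with $w=e^{ia_1vy^2/2}f_\gamma$, where

$$
f_\gamma(y)=-\sqrt\lambda\,e^{-i\lambda v(1-y)^2/2}\,\psi_1(\lambda(1-y)).
$$

The interval $0<y<e^{-\ell_1}=\delta/\lambda$ corresponds to $1+\delta<x<\lambda$. From (19), $\kappa\le\gamma$ and the energy bound, we get

$$
|f_\gamma|_{\ell_1}\le(2+\delta^{-1})\|\psi_0'\|. \tag{20}
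$$

Since $\lambda v\to\pi\delta/2$, (18) and (19) also give

$$
|f_\gamma-f_\infty|_{\ell_1}\to0,\qquad f_\infty(y)=\sqrt\lambda\,e^{-i\pi\delta(1-y)^2/4}\,\psi_0(\lambda y-2\delta). \tag{21}
$$

The function $f_\infty$ belongs to $H_0^1$ and vanishes on $(0,e^{-\ell_1})$.

*Stages 4 and 5.* Stage 4 starts with $F=a_1v-\kappa$, hence with $\varphi=e_+f_\gamma$. It ends with $\varphi=e_-\Lambda_{S_1}f_\gamma$.

At that point $F$ jumps from $3\kappa$ to $\kappa$, which multiplies $\varphi$ by $e_+^2$. Stage 5 therefore starts with $\varphi=e_+\Lambda_{S_1}f_\gamma$ and ends with $\varphi=e_-\Lambda_{S_2}\Lambda_{S_1}f_\gamma$. On this stage $w=e_+\varphi$, so we have the exact identity

$$
U\psi_0=\Lambda_{S_2}\Lambda_{S_1}f_\gamma .
$$

Apply Lemma 1 first with $\ell=\ell_1$ and then with $\ell=S_1+\delta$. Part (i) and (20) give (a). Part (ii) and (21) give

$$
e^{-2i\kappa}U\psi_0\to I_{S_2}I_{S_1}f_\infty\quad\text{in }H_0^1 .
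$$

The two inversions compose to a dilation, $(I_{S_2}I_{S_1}f_\infty)(y)=e^{\delta}f_\infty(e^{2\delta}y)$. This is (9), and (b) follows.

*The limit operator.* On the support of (9), the phase has modulus at most $\pi\delta/4$ and its derivative has modulus at most $\pi\delta e^{2\delta}/2$. Hence

$$
\|(W_\delta\psi_0)'\|\le e^{2\delta}\big(\lambda+\tfrac\delta2\big)\|\psi_0'\|\le e^{9\delta/2}\|\psi_0'\|. \tag{22}
$$

The map $W_\delta$ consists of a translation by $2\delta$, a dilation with $\ln\mu\le4\delta$, and multiplication by that phase. Estimating these in turn,

$$
\|W_\delta\psi_0-\psi_0\|\le\Big(2\delta+4\delta\big(\lambda+\tfrac1{2\pi}\big)+\tfrac\delta4\Big)\|\psi_0'\|\le8\delta\|\psi_0'\|.
$$

This proves (10). For a mixed state of finite energy, sum over its eigenvectors and use (a) for dominated convergence. ∎

## 4. Results and Discussion

We first let the accuracy improve with $\gamma$. This shows that $T\sim\gamma$ is a threshold.

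**Corollary 1.** *Let $T(\gamma)$ be the time available to a receding bare wall.*

*(i) If $T(\gamma)/\gamma\to\infty$, there are state-independent wall motions, phases $\vartheta_\gamma$ and numbers $\varepsilon_\gamma\to0$ such that, for large $\gamma$,*

$$
\|(e^{i\vartheta_\gamma}U\psi_0-\psi_0)'\|\le\varepsilon_\gamma\|\psi_0''\|\qquad\text{for all }\psi_0\in H^2\cap H_0^1 .
$$

*(ii) If $T(\gamma)/\gamma\to0$, then for any such wall motions and every normalized $\psi_0\in H_0^1$ we have $\langle\psi_0,U\psi_0\rangle\to0$ and $\mathcal F\to\infty$.*

**Proof.** The unit ball of $H^2\cap H_0^1$ is relatively compact in $H_0^1$. By Theorem 2(a), the convergence in (b) is uniform on this ball. Translations and dilations are strongly continuous in $H^1$, so (22) shows that $W_\delta\to I$ uniformly on the same ball as $\delta\to0$. Part (i) follows by letting $\delta$ decrease sufficiently slowly with $\gamma$.

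In case (ii), (7) gives $\mathcal F\to\infty$ and $\|yU\psi_0\|\to0$. The latter implies that $U\psi_0$ tends weakly to zero. ∎

The phase in (i) is the same for all levels. The bare piston therefore magnifies superpositions coherently, which is the quantum microscope discussed in [7].

The fast stage 2 is needed only for the energy estimate. Omit stages 1 and 2, set $\lambda=1$, and take $N\ge12$ even. The wall speed then never exceeds $\pi\delta/2$, the bound (8) still holds, and $f_\gamma=e^{-ivy^2/2}\psi_0$. By unitarity and density, Lemma 1(ii) applies in $L^2$ to the part of this function on $(\delta,1)$. The rest has norm $\|\psi_0\|_{L^2(0,\delta)}$. Hence $\limsup_{\gamma}\|e^{-2i\kappa}U\psi_0-\psi_0\|$ tends to zero with $\delta$ for every $\psi_0\in L^2$. We make no claim about $\mathcal F$ for this variant.

We next compare with the logarithmic time of [7]. At fixed maximal stiffness, that protocol has peak kinetic energy of order $\gamma^2$. The following result shows that, for energy budgets up to this order, auxiliary potentials can improve the time only by a factor independent of $\gamma$.

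**Corollary 2 (Time–energy trade-off).** *Fix $\delta$ as in Definition 1 and a normalized $\psi_0\in H_0^1$, and let $1\le\nu=\nu(\gamma)\le\gamma$. For large $\gamma$ there is a bare wall motion, which first compresses the box if $\nu>1$, such that*

$$
\sup_tE(t)\le2\nu^2E(0),\qquad T\le5\delta^{-3}\gamma/\nu,\qquad \limsup_{\gamma\to\infty}\mathcal F\le e^{10\delta}.
$$

*Any family of protocols covered by Theorem 1 that obeys this energy bound and has bounded $\mathcal F$ needs $T\ge c\gamma/\nu$ for large $\gamma$, with $c>0$ independent of $\gamma$.*

**Proof.** The lower bound is (7), and the case $\nu=1$ is Theorem 2.

For $\nu>1$, compress from $1$ to $1/\nu$ at the constant speed $\pi(\nu-1)/(4k)\le\delta$, where $k=\lceil\pi(\nu-1)/(4\delta)\rceil$. This takes a time at most $\delta^{-1}+4/\pi$. Throughout it, $\|w'\|\le\|\psi_0'\|+2\delta$, which gives the energy bound. Its $\tau$-length is $4k/\pi$, so by (6) it ends with $w=e^{i\eta y^2/2}\psi_0$ for some $|\eta|\le\delta$.

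Now apply the two-reflection wall with expansion factor $\nu\gamma$, dividing lengths by $\nu$ and times by $\nu^2$. It lasts at most $4\delta^{-3}\gamma/\nu$ and does not increase the energy. The states $e^{i\eta y^2/2}\psi_0$ form a compact subset of $H_0^1$, so Theorem 2(b) holds uniformly on them. Finally, $(1+\delta/\pi)^2e^{9\delta}\le e^{10\delta}$. ∎

We turn to the refrigerator, using the Otto cycle of [2,7] with $k_B=1$. The particle starts in the Gibbs state of the unit box at a fixed temperature $\theta_h$. A receding bare wall expands the box to a length $\gamma$. The particle then equilibrates with a reservoir at temperature $\theta_c$ and absorbs a heat $Q$. An arbitrary wall motion restores the unit length, and the particle equilibrates with the hot reservoir.

As in [7], the durations of the thermal contacts are neglected. Let $R_{\max}(\theta_c)$ be the supremum of $Q$ divided by the cycle time, taken over $\gamma$ and both wall motions.

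**Theorem 3 (Cooling rate).** *For this model there are constants $c,C>0$, depending only on $\theta_h$, such that*

$$
c\,\theta_c^{3/2}\le R_{\max}(\theta_c)\le C\,\theta_c^{3/2}
$$

*for all sufficiently small $\theta_c$.*

**Proof.** Let $\mathcal E(\theta)$ be the mean Gibbs energy in the unit box. It is strictly increasing and asymptotic to $\theta/2$, so $\mathcal E(\theta)\le C_0(1+\theta)$. If the expansion lasts a time $T$, scaling gives

$$
Q=\gamma^{-2}\mathcal E(\gamma^2\theta_c)-E(T).
$$

A unitary map cannot lower the mean energy of a Gibbs state [18]. Applied to $U$, this gives $E(T)\ge\gamma^{-2}\mathcal E(\theta_h)$. Hence $Q>0$ forces $\gamma^2\theta_c>\theta_h$, and then

$$
Q+E(T)\le C_0(\gamma^{-2}+\theta_c)\le C_1\theta_c .
$$

By Theorem 1, $1+T\sqrt{2\mathcal E(\theta_h)}\ge(8C_1\theta_c)^{-1/2}$. Together with $Q\le C_1\theta_c$, this proves the upper bound.

For the lower bound take $\gamma^2=2\theta_h/\theta_c$, and fix $\delta$ so that $e^{9\delta}\mathcal E(\theta_h)<\mathcal E(2\theta_h)$. Expand with the two-reflection wall and return at unit speed. Theorem 2(c) gives

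$$
\liminf_{\theta_c\to0}\gamma^2Q\ge\mathcal E(2\theta_h)-e^{9\delta}\mathcal E(\theta_h)>0 .
$$

The cycle time is at most $(4\delta^{-3}+1)\gamma$, so the rate is at least a constant times $\gamma^{-3}$. ∎

An expansion on the adiabatic time scale would give only a rate of order $\theta_c^2$. The exponent $3/2$ appeared earlier for harmonic traps [2,17], where protocols that pump energy into the gas can improve on it [3,19]. For the receding bare piston, Theorem 3 shows that it is attained and that no choice of wall motion improves it.

The energy of noninteracting particles depends only on their one-body density matrix. The energy bounds of Theorem 2 therefore hold, with the same constants, for any fixed number of ideal bosons or fermions.

Three limitations should be noted. The results are asymptotic, and the constant in (8) is large, so we claim no advantage at moderate $\gamma$. The shortcuts are approximate at each finite $\gamma$. Finally, the energy estimate concerns the expansion only. The return stroke used in Theorem 3 is not frictionless, and the theorem says nothing about efficiency.

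## 5. Conclusion

We have determined the order of the minimum time in which a receding wall can expand a one-dimensional quantum piston with small friction. At any fixed accuracy this time is linear in the expansion factor. An explicit motion built from straight lines, a hyperbola and a parabola attains this order. When the kinetic energy must stay bounded, an auxiliary potential cannot improve it. For the corresponding idealized Otto refrigerator, the optimal cooling rate has order $\theta_c^{3/2}$. The best dependence of the time on the accuracy remains open, as does the minimum time for a monotone compression with small friction.
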